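\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LS}{\Lambda_{\rm S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}

\title{The multivariate Kyle model: general information, risk penalties and isolation of the linear equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian Kyle model with $n$ assets, one perfectly informed risk-neutral insider and independent noise has a unique linear equilibrium. We strengthen this theorem in three ways. First, we allow any number of insiders and arbitrary correlations between values, signals and noise, under two non-degeneracy conditions. A linear equilibrium exists if insiders may randomise, and its orders are unique up to portfolios with zero impact cost. Randomisation can be necessary, and multiplicity can occur. Second, in the original one-insider market, existence and uniqueness of the linear equilibrium survive any convex quadratic risk penalty. Third, in that market without penalty, the linear equilibrium is isolated among all Borel equilibria: in any other one, the expected loss of the noise trader is smaller by at least a positive constant that depends only on the covariances.
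\end{abstract}

\tableofcontents

\section{Introduction}

An order in one asset moves the prices of others. This effect, known as cross-impact, is visible in data but hard to estimate \cite{BMEB}, so it is useful to know which impact matrices are compatible with equilibrium. Building on Kyle \cite{Kyle} and on Caball\'e and Krishnan \cite{CK}, Garc\'ia del Molino, Mastromatteo, Benzaquen and Bouchaud \cite[Theorem 1]{GMBB} settled the case of one perfectly informed, risk-neutral insider facing independent noise. There is exactly one linear equilibrium, and its impact matrix is symmetric and positive definite (SPD).

What remains of this statement when insiders compete and know something about the noise, when positions are penalised, or when prices may be nonlinear? Much is known for a single asset. Lambert, Ostrovsky and Panov \cite{LOP} prove existence and uniqueness of the linear equilibrium for essentially arbitrary Gaussian information. Following \cite{BKL,MMT}, Monteiro and Tourky \cite{MT} show that Kyle's one-period model has no nonlinear equilibrium. For several assets, Caball\'e and Krishnan construct an equilibrium with symmetric impact and many insiders. Sadzik and Woolnough \cite{SW} obtain uniqueness and a closed form for the linear equilibrium of a model with asymmetrically informed traders. We therefore claim no priority for the closed form that arises below when noise is independent.

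Theorem~\ref{th:main} carries the general information structure of \cite{LOP} to $n$ assets. The impact matrix then need not be symmetric. Neither uniqueness nor existence in pure strategies holds unconditionally, and we prove the versions that do hold. Theorem~\ref{th:pen} treats a quadratic risk penalty, an issue left for future work in \cite{GMBB}; see \cite{Vitale} for a risk-averse multi-asset insider and \cite{CCG} for penalties with one asset. Theorem~\ref{th:gap} drops linearity and proves local uniqueness among all Borel equilibria, for every $n$. It does not assert global uniqueness.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:eq} states the results. Section~\ref{sec:int} illustrates the effects specific to several assets, and Section~\ref{sec:imp} draws consequences for calibration. Proofs are in the appendices.

Throughout, $\LS=(\Lambda+\Lambda^\top)/2$, and $|\cdot|$ is the Euclidean or Frobenius norm. For random vectors we write $[a,b]=\E[ab^\top]$ and $\langle a,b\rangle=\E[a\cdot b]$.

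\section{The Multivariate Kyle Model}\label{sec:model}

\subsection{The Model}

There are $n$ assets, $m$ informed traders (ITs), a noise trader (NT) and a competitive market maker (MM).
\begin{enumerate}
\item The values $v\in\R^n$, the order $u\in\R^n$ of the NT, and finite-dimensional signals $\theta=(\theta_1,\dots,\theta_m)$ and $s$ are drawn from a joint Gaussian law.
\item IT $i$ observes $\theta_i$ and a private lottery $\zeta_i\sim\N(0,I_n)$, independent of everything else. He submits an order $x_i$, which may be any square-integrable function of $(\theta_i,\zeta_i)$. The order is \emph{pure} if it depends on $\theta_i$ only.
\item The MM observes $s$ and the imbalance $y=u+\sum_ix_i$, and sets the price $p$. IT $i$ earns $x_i\cdot(v-p)$.
\end{enumerate}
We make two assumptions, modelled on those of \cite{LOP}.
\begin{description}
\item[(H1)] For each $\xi\in\R^n\setminus\{0\}$ there is an $i$ with $\cov(\xi\cdot v,\theta_i\,|\,s)\neq0$.
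\item[(H2)] $\cov(u\,|\,s)\succ0$.
\end{description}
Thus some IT has private information about each portfolio, and the MM knows no linear combination of the noise exactly. The ITs may know the noise exactly.

The \emph{basic market} is that of \cite{GMBB}. It has $m=1$, $\theta_1=v\sim\N(p_0,\Sigma_0)$, no signal $s$, and $u\sim\N(0,\Omega)$ independent of $v$, with $\Sigma_0$ and $\Omega$ SPD.

\subsection{Information}

Let $\Pi_i=\E[\,\cdot\,|\,\theta_i,\zeta_i]$. Let $Q$ be the orthogonal projection of $L^2$ onto the orthogonal complement of the constants and the components of $s$. Put
\[
A=Q\Big(\sum_{i=1}^m\Pi_i\Big)Q,\qquad \bar v=Qv,\qquad \bar u=Qu .
\]
The operator $A$ is self-adjoint and $0\le A\le m$. Operators act componentwise on random vectors, so they commute with constant matrices. Assumptions (H1) and (H2) read
\begin{equation}\label{eq:H}
A(\xi\cdot\bar v)\ne0\ \text{ for all }\xi\neq0,\qquad [\bar u,\bar u]\succ0 .
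\end{equation}
For the proofs we adjoin one more independent vector $\zeta_0\sim\N(0,I_n)$, observed by nobody. Let $\HH$ be the image under $Q$ of the span of the components of $v,u,\theta,s,\zeta_0,\dots,\zeta_m$. It is a finite-dimensional Gaussian space, invariant under $A$.

The unpredictable part of the noise is $u_0=u-\E[u\,|\,\theta,s]$, with covariance $\Omega_0$. It satisfies $Qu_0=u_0$, $Au_0=0$ and $[\bar u,u_0]=\Omega_0$.

\section{Equilibrium strategies}\label{sec:eq}

\subsection{Linear equilibrium}

\begin{definition}[Linear equilibrium]
A linear equilibrium consists of orders $x_1,\dots,x_m$ and a pricing rule $p=\mu+\Theta s+\Lambda y$ such that:
\begin{enumerate}
\item given the rule and the other orders, no IT can increase his expected profit;
\item $p=\E[v\,|\,y,s]$ almost surely.
\end{enumerate}
It is \emph{strict} if $\LS\succ0$.
\end{definition}

Only the pricing rule is assumed linear. The impact cost of a portfolio $\xi$ is $\xi\cdot\LS\xi$. The proofs for this subsection are in App.~\ref{app:lin}.

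\begin{proposition}[Reduction]\label{prop:red}
In a linear equilibrium, $\Lambda$ is invertible and $\LS\succeq0$. The vector $w=\Lambda^{-\top}(v-p)$ satisfies $Qw=w$, $x_i=\Pi_iw$ and
\begin{equation}\label{eq:S}
\bar v=\Lambda\bar y+\Lambda^\top w,\qquad [w,\bar y]=0,\qquad\text{where }\bar y=\bar u+Aw .
\end{equation}
Conversely, if $\Lambda$ is invertible, $\LS\succeq0$ and $w\in\HH^n$ satisfies \eqref{eq:S}, then $x_i=\Pi_iw$ and $p=v-\Lambda^\top w$ form a linear equilibrium with impact matrix $\Lambda$.
\end{proposition}

\begin{theorem}[Existence and uniqueness with general information]\label{th:main}
Assume (H1) and (H2).
\begin{enumerate}
\item[(i)] There is a linear equilibrium in which each $x_i$ is affine in $(\theta_i,\zeta_i)$.
\item[(ii)] Any two linear equilibria satisfy, almost surely,
\[
x_i-x_i'\in\ker\LS\cap\ker\LS'\quad\text{for all }i,\qquad p-p'\in\Lambda(\ker\LS).
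\]
\item[(iii)] If one linear equilibrium is strict, then all have the same orders and prices, and the orders are pure and affine. If moreover $\Omega_0\succ0$ or $n=1$, all have the same $\Lambda$.
\item[(iv)] Suppose $\Omega_0\succ0$, and replace $v$ by $v+Mu_0$. For Lebesgue-almost every $M\in\R^{n\times n}$, all linear equilibria, strict or not, have the same $\Lambda$.
\end{enumerate}
\end{theorem}

For $n=1$ every linear equilibrium is strict, by Proposition~\ref{prop:red}, and we recover the existence and uniqueness result of \cite{LOP}. To describe other strict cases, let $T=(1+A)^{-1}$ and
\[
\Sigma_e=[T\bar v,AT\bar v],\quad \Omega_e=[T\bar u,T\bar u],\quad R_1=[T\bar v,T\bar u],\quad R_2=[AT\bar v,T\bar u].
\]
By \eqref{eq:H}, $\Sigma_e$ and $\Omega_e$ are SPD.

\begin{proposition}[Strictness and symmetry]\label{prop:strict}
Assume (H1) and (H2).
\begin{enumerate}
\item[(a)] Suppose the signal of one IT contains a vector $z\in\R^n$ that is independent of the vector formed by $u$, $s$ and the signals of the other ITs, and that $\cov(v,z)$ is invertible. Then every linear equilibrium is strict.
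\item[(b)] A symmetric $\Lambda$ is an equilibrium impact matrix if and only if it is SPD and
\begin{equation}\label{eq:ric}
\Lambda\Omega_e\Lambda=\Sigma_e+R_1\Lambda-\Lambda R_2^\top .
\end{equation}
If $u$ is independent of $(v,\theta,s)$, with covariance $\Omega$, the only equilibrium impact matrix is
\begin{equation}\label{eq:closed}
\Lambda=\Omega^{-1/2}\big(\Omega^{1/2}\Sigma_e\Omega^{1/2}\big)^{1/2}\Omega^{-1/2}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{example}[The basic market]
Here $A\bar v=\bar v$, so $\Sigma_e=\Sigma_0/4$. Theorem~\ref{th:main} and \eqref{eq:closed} reduce to \cite[Theorem 1]{GMBB}.
\end{example}

\subsection{Risk penalty}

In the basic market, let the IT now maximise the expectation of $x\cdot(v-p)-\frac12x\cdot Cx$. The next result is proved in App.~\ref{app:pen}.

\begin{theorem}[Existence and uniqueness with a penalty]\label{th:pen}
For every symmetric $C\succeq0$, the penalised basic market has exactly one linear equilibrium. It is given by
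\[
x=B(v-p_0),\qquad p=p_0+\Lambda y,\qquad \Lambda=\Sigma_0B(\Omega+B\Sigma_0B)^{-1},
\]
where $B$ is the unique maximiser, among SPD matrices, of
\begin{equation}\label{eq:pot}
\log\det B-\log\det(\Omega+B\Sigma_0B)-\tr(CB).
\end{equation}
One has $\cov(x)\preceq\Omega$. The matrix $\Lambda$ is symmetric if and only if $\Sigma_0\Omega C=C\Omega\Sigma_0$.
\end{theorem}

\subsection{Nonlinear equilibria}

We return to the basic market without penalty, and use the equilibrium notion of \cite{MT}.

\begin{definition}[Borel equilibrium]
A Borel equilibrium is a pair of Borel maps $X,P:\R^n\to\R^n$ such that:
\begin{enumerate}
\item for every $a\in\R^n$, $X(a)$ maximises $x\mapsto x\cdot(a-\E P(x+u))$;
\item $P(y)=\E[v\,|\,y]$ almost surely, where $y=X(v)+u$.
\end{enumerate}
Pricing rules that agree almost everywhere are identified.
\end{definition}

The expected loss of the NT is $L=\E[u\cdot(P(y)-v)]$. In the linear equilibrium it equals
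\[
L_*=\tfrac12\tr\big(\Omega^{1/2}\Sigma_0\Omega^{1/2}\big)^{1/2}.
\]

\begin{theorem}[Isolation of the linear equilibrium]\label{th:gap}
For every basic market there is $\delta=\delta(\Sigma_0,\Omega)>0$ such that every Borel equilibrium other than the linear one satisfies
\[
L\le L_*-\delta .
\]
Moreover, if the orders in a sequence of Borel equilibria converge in probability to the order of the linear equilibrium, then all but finitely many of these equilibria are the linear one.
\end{theorem}

No continuity, growth or moment condition is imposed on $X$, so behaviour on very rare values is unrestricted. The proof in App.~\ref{app:gap} propagates closeness to linearity from a fixed ball to all of $\R^n$. It does not give an explicit $\delta$.

\section{Interpretation}\label{sec:int}

With several assets, a portfolio can move prices at no cost: one can have $\Lambda\xi\ne0$ and $\xi\cdot\Lambda\xi=0$. The following examples show how correlated noise produces such matrices, and why the qualifications in Theorem~\ref{th:main} are needed.

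In all of them $n=2$, there is no signal $s$, and all ITs observe the same centred signal $\vartheta$. We take $v=\vartheta+Mu$, with $u\sim\N(0,I)$ independent of $\vartheta$, so that $\Omega_0=I$. We write $O=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. When $\LS\succeq0$, an order is optimal exactly when $\Pi_i(v-p)=\Lambda^\top x_i$ (App.~\ref{app:red}). This is immediate to check in each example.

\begin{example}[Asymmetric impact]\label{ex:asym}
Let $m=1$, $\vartheta\sim\N(0,I)$ and $M=rO$. Then $x=\vartheta$ and $\Lambda=\frac12(I+rO)$ form a strict equilibrium. It is therefore the only linear one.
\end{example}

\begin{example}[Randomisation is necessary]\label{ex:mix}
Let $m=2$, $g\sim\N(0,I)$ and
\[
\vartheta=\begin{pmatrix}3&1\\-1&0\end{pmatrix}g,\qquad M=\begin{pmatrix}-1&4\\-3&0\end{pmatrix},\qquad \Lambda=\begin{pmatrix}1&1\\-1&0\end{pmatrix}.
\]
Take $x_2=g$ and $x_1=g+(0,\zeta)^\top$, where $\zeta$ is a component of $\zeta_1$. Then $[y,y]=\operatorname{diag}(5,6)$ and $[v,y]=\Lambda[y,y]$, so $p=\Lambda y$ gives an equilibrium. There is no linear equilibrium in pure strategies, either for this $M$ or for any nearby $M$ (App.~\ref{app:ex}).
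\end{example}

\begin{example}[A continuum of equilibria]
Let $m=2$, $\vartheta\sim\N(0,I)$ and $M=3O$. For $\beta\in[1,2]$, set
\[
\Lambda=\beta O,\qquad x_2=\Lambda^{-1}\vartheta,\qquad x_1=x_2+\sqrt d\,\zeta_1,\qquad d=\frac{(\beta-1)(2-\beta)}{\beta^2}.
\]
Then $[y,y]=(1+d+4/\beta^2)I$ and $[v,y]=(3+2/\beta)O=\Lambda[y,y]$. Every $\beta$ gives an equilibrium, and the two endpoints are pure. The null set in Theorem~\ref{th:main}(iv) can thus be non-empty.
\end{example}

\section{Implications}\label{sec:imp}

Suppose there is no signal $s$. The Kyle estimator of \cite{GMBB}, with scale parameter one and population covariances, is the SPD solution $\hat\Lambda$ of $\hat\Lambda\cov(y)\hat\Lambda=\cov(p)$. Since $\cov(p)=\Lambda\cov(y)\Lambda^\top$, it recovers $\Lambda$ exactly when $\Lambda$ is SPD. By Proposition~\ref{prop:strict}(b), this holds for any number of risk-neutral ITs as long as the noise is independent.

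It can fail otherwise. In Example~\ref{ex:asym}, $\hat\Lambda=\frac12\sqrt{1+r^2}\,I$, which overstates all impact costs by the factor $\sqrt{1+r^2}$. Theorem~\ref{th:pen} identifies a second source of asymmetry. A penalty proportional to $\Sigma_0$ preserves symmetry, while a general penalty does not.

\section{Conclusion}

Under general Gaussian information satisfying (H1) and (H2), a linear equilibrium exists, and its orders are unique up to portfolios with zero impact cost. In the basic market the linear equilibrium stays unique under convex quadratic penalties. Without a penalty it is also separated from any nonlinear equilibrium by a gap in the loss of the NT. Symmetry of cross-impact is less robust than uniqueness. We have not addressed equilibria far from the linear one, or penalties with several ITs.

\appendix

\section{Solution of the model with general information}\label{app:lin}

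By a \emph{solution} for the data $(\bar v,\bar u)$ we mean a pair $(\Lambda,w)$ satisfying \eqref{eq:S}, with $\Lambda$ invertible, $\LS\succeq0$ and $Qw=w$. We shall use the following fact: if $\LS\succeq0$ and $\Lambda\xi=0$, then $\LS\xi=0$ and hence $\Lambda^\top\xi=0$.

\subsection{Optimality and efficiency}\label{app:red}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Put $e=v-p$. Replacing $x_i$ by $x_i+h$ changes the expected profit of IT $i$ by
\[
\langle h,e-\Lambda^\top x_i\rangle-\langle h,\LS h\rangle .
\]
Hence $x_i$ is optimal if and only if $\LS\succeq0$ and $\Pi_ie=\Lambda^\top x_i$.

Efficiency gives $Qe=e$ and $[e,y]=0$. In particular $e=\bar v-\Lambda Qy$. If $\Lambda\xi=0$, then $\xi\cdot e=\xi\cdot\bar v$, and $\Pi_i(\xi\cdot e)=(\Lambda\xi)\cdot x_i=0$ for all $i$. By \eqref{eq:H}, $\xi=0$. So $\Lambda$ is invertible, $x_i=\Pi_iw$ and $Qy=\bar u+Aw$. This proves \eqref{eq:S}.

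Conversely, the stated orders give $Qy=\bar y$, and $p=(1-Q)(v-\Lambda y)+\Lambda y$ has the form $\mu+\Theta s+\Lambda y$. The vector $e=\Lambda^\top w$ is centred, jointly Gaussian with $(y,s)$ and uncorrelated with it. So $p$ is efficient. The optimality conditions hold by construction.
\end{proof}

\subsection{Uniqueness}

\begin{lemma}[Comparison identity]\label{lem:comp}
Let $(\Lambda,w)$ and $(\Lambda',w')$ be solutions for $(\bar v,\bar u)$ and $(\bar v',\bar u)$. Put $\Delta p=\Lambda\bar y-\Lambda'\bar y'$ and $\Delta x_i=\Pi_i(w-w')$. Then
\begin{equation}\label{eq:comp}
\langle\Lambda^{-1}\Delta p,\LS\Lambda^{-1}\Delta p\rangle+\sum_i\langle\Delta x_i,\LS'\Delta x_i\rangle=\langle\bar v-\bar v',\Lambda^{-1}\Delta p\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Using $[w,\bar y]=[w',\bar y']=0$ twice, we get
\begin{align*}
\langle\bar v-\bar v'-\Delta p,\Lambda^{-1}\Delta p\rangle
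&=\langle\Lambda^\top w-\Lambda'^\top w',\ \bar y-\Lambda^{-1}\Lambda'\bar y'\rangle\\
&=-\langle w,\Lambda'\bar y'\rangle-\langle w',\Lambda'\bar y\rangle\\
&=\langle w-w',\Lambda'(\bar y-\bar y')\rangle .
\end{align*}
Since $\bar y-\bar y'=A(w-w')$, the last expression is $\sum_i\langle\Delta x_i,\LS'\Delta x_i\rangle$. Finally, $\langle\Delta p,\Lambda^{-1}\Delta p\rangle$ is the first term of \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)--(iv)]
(ii) For two equilibria of one market, $\Delta p=p-p'$, and both non-negative terms on the left of \eqref{eq:comp} vanish. Apply this with the equilibria in both orders.

(iii) Orders and prices coincide by (ii). When $\LS\succ0$, the operator $\Lambda^\top+\Lambda A$ is injective on $(L^2)^n$, because
\begin{equation}\label{eq:coer}
\langle h,(\Lambda^\top+\Lambda A)h\rangle\ge\langle h,\LS h\rangle .
\end{equation}
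It is therefore bijective on the invariant finite-dimensional space of vectors with components in $Q\operatorname{span}(v,u,\theta,s)$. Since $(\Lambda^\top+\Lambda A)w=\bar v-\Lambda\bar u$, the vector $w$ lies in that space. So $x_i=\Pi_iw$ is affine in $\theta_i$.

Next, $[\bar y,u_0]=[\bar y',u_0]=\Omega_0$, so
\begin{equation}\label{eq:u0}
[\Delta p,u_0]=(\Lambda-\Lambda')\Omega_0 .
\end{equation}
This gives $\Lambda=\Lambda'$ if $\Omega_0\succ0$. If $n=1$ and $\Lambda\ne\Lambda'$, then $\Lambda\bar y=\Lambda'\bar y$ and $\Lambda x_i=\Pi_i(v-p)=\Lambda'x_i$ force $\bar y=x_i=0$. Then $\bar u=0$, contrary to (H2).

(iv) We adapt a covering argument familiar from monotone operators \cite{Zaj}. Conditions \eqref{eq:H} do not depend on $M$. Let $\Lambda$ and $\Lambda'$ be equilibrium matrices for $M$ and $M'$. Identity \eqref{eq:u0} still holds, so \eqref{eq:comp} gives
\begin{equation}\label{eq:mono}
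\tr\big((M-M')^\top G(\Lambda,\Lambda')\big)\ge0,\qquad G(\Lambda,\Lambda')=(I-\Lambda^{-1}\Lambda')\Omega_0 .
\end{equation}
The map $G$ is continuous and non-zero on pairs of distinct invertible matrices. Cover these pairs by countably many products $\mathcal U\times\mathcal U'$, on each of which $|G-G_0|\le|G_0|/2$ for some constant $G_0\neq0$.

Fix one product. Let $E$ be the set of $M$ having one equilibrium matrix in $\mathcal U$ and one in $\mathcal U'$. For $M,M'\in E$, apply \eqref{eq:mono} in both orders to get
\[
\big|\tr\big((M-M')^\top G_0\big)\big|\le\tfrac12|G_0|\,|M-M'| .
\]
So $E$ is a Lipschitz graph over a subset of the hyperplane $G_0^\perp$, and is null. The countably many sets $E$ contain every $M$ with two equilibrium matrices.
\end{proof}

\subsection{Existence}

\begin{lemma}[Compactness]\label{lem:cpt}
Let $(\bar v_k,\bar u_k)\to(\bar v,\bar u)$ in $\HH^{2n}$, where the limit satisfies \eqref{eq:H}. Let $(\Lambda_k,w_k)$ be solutions for $(\bar v_k,\bar u_k)$, with $w_k\in\HH^n$. Then a subsequence converges to a solution for $(\bar v,\bar u)$.
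\end{lemma}

\begin{proof}
The vectors $p_k=\Lambda_k\bar y_k$ and $e_k=\Lambda_k^\top w_k$ satisfy $[p_k,e_k]=0$ and $p_k+e_k=\bar v_k$. They are therefore bounded in $L^2$. Write $S_k$ for the symmetric part of $\Lambda_k$. Since $0\le A\le m$ and $[w_k,Aw_k]$ is symmetric,
\[
\langle Aw_k,S_kAw_k\rangle\le m\langle w_k,S_kAw_k\rangle=m\langle e_k,Aw_k\rangle=-m\langle e_k,\bar u_k\rangle .
\]
So $S_k^{1/2}Aw_k$ is bounded. From $\bar u_k=\bar y_k-Aw_k$ we also have
\begin{equation}\label{eq:bd}
\Lambda_k\bar u_k=p_k+Ae_k-2S_kAw_k .
\end{equation}
For large $k$, the $L^2$ norm of the left side is at least $c|\Lambda_k|$ with $c>0$, by \eqref{eq:H}. That of the right side is $O(1+|\Lambda_k|^{1/2})$. Hence $\Lambda_k$ is bounded. Pass to a subsequence along which $(\Lambda_k,p_k,e_k)\to(\Lambda,p_\infty,e_\infty)$. Then $\LS\succeq0$.

Suppose $\Lambda\xi=0$. Then $\Lambda_k^\top\xi\to0$ and $S_k^{1/2}\xi\to0$, so \eqref{eq:bd} gives $\xi\cdot p_\infty=-A(\xi\cdot e_\infty)$. The left side is orthogonal to $\xi\cdot e_\infty$ and $A\ge0$, so both sides vanish. Thus $A(\xi\cdot\bar v)=0$, and $\xi=0$. Hence $\Lambda$ is invertible, $w_k\to\Lambda^{-\top}e_\infty$, and \eqref{eq:S} passes to the limit.
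\end{proof}

We also record a consequence of \eqref{eq:S}. If $Az=z$ and $[\bar u,z]=0$, then $[\bar y,z]=[w,z]$, and so
\begin{equation}\label{eq:z}
[\bar v,z]=2\LS[w,z].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Fix $\varepsilon>0$. For $M\in\R^{n\times n}$, consider the data
\[
(\bar v+\varepsilon\zeta_1+M\zeta_0,\ \ \bar u+\varepsilon\zeta_0).
\]
They satisfy \eqref{eq:H}, since $A\zeta_1=\zeta_1$ and $A\zeta_0=0$. For $\Lambda$ in the open set $\mathcal C=\{\Lambda:\LS\succ0\}$, use \eqref{eq:coer} to define
\[
w_*=(\Lambda^\top+\Lambda A)^{-1}(\bar v+\varepsilon\zeta_1-\Lambda\bar u)\in\HH^n,\qquad y_*=\bar u+Aw_* .
\]
Both are uncorrelated with $\zeta_0$. For the perturbed data, the first equation of \eqref{eq:S} holds exactly when $w=w_*+\Lambda^{-\top}(M-\varepsilon\Lambda)\zeta_0$, and then $\bar y=y_*+\varepsilon\zeta_0$. The second equation becomes
\[
M=\Phi(\Lambda):=\varepsilon\Lambda-\varepsilon^{-1}\Lambda^\top[w_*,y_*].
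\]

The map $\Phi:\mathcal C\to\R^{n\times n}$ is continuous. If $\Phi(\Lambda)=\Phi(\Lambda')$, Lemma~\ref{lem:comp} gives $\Delta p=0$, while $[\Delta p,\zeta_0]=\varepsilon(\Lambda-\Lambda')$. So $\Phi$ is injective. By invariance of domain, its image is open.

The image is also closed. Indeed, if $\Phi(\Lambda_k)\to M$, Lemma~\ref{lem:cpt} gives a solution $(\Lambda,w)$ for $M$. Equation \eqref{eq:z} with $z=\zeta_1$ reads $\varepsilon I=2\LS[w,\zeta_1]$. Hence $\Lambda\in\mathcal C$ and $\Phi(\Lambda)=M$.

So $\Phi$ is onto, and there is a solution for $M=0$. Let $\varepsilon\to0$, and apply Lemma~\ref{lem:cpt} and Proposition~\ref{prop:red}.
\end{proof}

\subsection{Special cases}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
(a) After centring, $Az=z$ and $[\bar u,z]=0$. By \eqref{eq:z}, $\LS$ is invertible.

(b) A symmetric equilibrium matrix is SPD, by Proposition~\ref{prop:red}. For SPD $\Lambda$, the first equation of \eqref{eq:S} is equivalent to $\Lambda w=T(\bar v-\Lambda\bar u)$. Then $\Lambda\bar y=T(A\bar v+\Lambda\bar u)$, and $[\Lambda w,\Lambda\bar y]=0$ is \eqref{eq:ric}. With independent noise, $T\bar u=\bar u=u_0$ and $R_1=R_2=0$. So \eqref{eq:closed} solves \eqref{eq:ric}, and Theorem~\ref{th:main}(iii) applies.
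\end{proof}

\begin{proof}[Proof of the last claim in Example~\ref{ex:mix}]
Consider a pure equilibrium with matrix $\Lambda'$. By the optimality conditions, both ITs submit the same centred order $x'$. The intercept is then zero, and $(\Lambda'^\top+2\Lambda')x'=\vartheta$. Since $\vartheta$ is non-degenerate, the matrix in this equation is invertible. We have $v-p'=\Lambda'^\top x'+(M-\Lambda')u$, so efficiency gives
\[
\Lambda'^\top J=\Lambda'-M,\qquad J=2[x',x'] .
\]
By Theorem~\ref{th:main}(ii), the second components of $p$ and $p'$ agree. By \eqref{eq:u0}, the second row of $\Lambda'$ is $(-1,0)$. As $\LS'\succeq0$, its first row is $(\alpha,1)$ for some $\alpha$. Hence
\[
\begin{pmatrix}\alpha&-1\\1&0\end{pmatrix}J=\begin{pmatrix}\alpha+1&-3\\2&0\end{pmatrix}.
\]
Symmetry of $J$ forces $\alpha=1$ and $J=\operatorname{diag}(2,3)$. But $\alpha=1$ gives $x'=g$ and $J=2I$, a contradiction.

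For any $M$, the formulas above show that in a pure equilibrium $w$ is linear in $(g,u)$. This property passes to limits and implies purity. By Lemma~\ref{lem:cpt}, the set of $M$ with a pure equilibrium is closed.
\end{proof}

\section{Solution of the model with a risk penalty}\label{app:pen}

\begin{proof}[Proof of Theorem~\ref{th:pen}]
Multiply quantities by $\Omega^{-1/2}$ and prices by $\Omega^{1/2}$. This reduces the problem to $\Omega=I$, and replaces $\Sigma_0$ and $C$ by $\Omega^{1/2}\Sigma_0\Omega^{1/2}$ and $\Omega^{1/2}C\Omega^{1/2}$.

\emph{Reduction.} Optimality means $2\LS+C\succeq0$ and $(2\LS+C)x=v-\mu$. Since $v$ is non-degenerate, $B=(2\LS+C)^{-1}$ exists and is SPD. Put $Y=I+B\Sigma_0B$ and $\Gamma=(\Sigma_0^{-1}+B^2)^{-1}$. Gaussian regression gives
\begin{equation}\label{eq:B}
\Lambda=\Sigma_0BY^{-1}=\Gamma B,\qquad B^{-1}-\Lambda-\Lambda^\top=C .
\end{equation}
Also $0=\E[v-p]=(\Lambda^\top+C)\E x=B^{-1}Y^{-1}\E x$, so $\mu=p_0$. Conversely, every SPD solution $B$ of \eqref{eq:B} gives an equilibrium.

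\emph{Existence.} The solutions of \eqref{eq:B} are the critical points of \eqref{eq:pot}. Let $b_j$ be the eigenvalues of $B$, and $\sigma$ the least eigenvalue of $\Sigma_0$. Then \eqref{eq:pot} is at most $\sum_j\log\big(b_j/(1+\sigma b_j^2)\big)$. This tends to $-\infty$ as any $b_j$ tends to $0$ or $\infty$, so a maximiser exists.

\emph{Size of the order.} The matrix $K=B\Lambda=I-Y^{-1}$ is symmetric, and \eqref{eq:B} gives $B-KB-BK=BCB\succeq0$. Testing on eigenvectors of $K$ shows that $K\preceq I/2$. Equivalently, $B\Sigma_0B\preceq I$. The matrix $Z=\Gamma^{-1/2}\Lambda Y^{1/2}$ satisfies $Z^\top Z=Y^{1/2}KY^{1/2}=B\Sigma_0B$, so it is a contraction.

\emph{Uniqueness.} Take two solutions and put $\Delta=B-B'$. The two expressions for $\Lambda$ in \eqref{eq:B} give
\[
\Lambda-\Lambda'=\Gamma\Delta Y'^{-1}-\Lambda\Delta\Lambda'=\Gamma'\Delta Y^{-1}-\Lambda'\Delta\Lambda .
\]
With $E=Y'^{-1/2}\Delta\Gamma^{1/2}$ and $E'=Y^{-1/2}\Delta\Gamma'^{1/2}$, it follows that
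\[
2\tr\big(\Delta(\Lambda-\Lambda')\big)=|E|^2+|E'|^2-2\tr(EZE'Z')\ge0 .
\]
By \eqref{eq:B}, the left side equals $\tr\big(\Delta(B^{-1}-B'^{-1})\big)=-|B^{-1/2}\Delta B'^{-1/2}|^2$. So $\Delta=0$.

\emph{Symmetry.} If $\Lambda$ is symmetric, it commutes with $B$, because $B\Lambda$ is symmetric. Then $\Sigma_0^{-1}=B\Lambda^{-1}-B^2$ commutes with $C=B^{-1}-2\Lambda$. Conversely, if $\Sigma_0$ and $C$ commute, solve the scalar problems in a common orthonormal eigenbasis. This gives a solution with symmetric $\Lambda$, and it is the only solution. In the original units, commutation reads $\Sigma_0\Omega C=C\Omega\Sigma_0$.
\end{proof}

\section{Isolation among Borel equilibria}\label{app:gap}

\subsection{Preliminaries}

Let $\Lambda$ be the impact matrix of the linear equilibrium. Centre the values, multiply quantities by $(2\Lambda)^{1/2}$ and prices by $(2\Lambda)^{-1/2}$, and rotate. Since $4\Lambda\Omega\Lambda=\Sigma_0$, the value $V$ and the noise $U$ become independent $\N(0,D)$ vectors, with $D=\operatorname{diag}(d_1,\dots,d_n)$. The linear equilibrium becomes $X(v)=v$, $P(y)=y/2$, and $L_*=\frac12\tr D$.

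In this appendix $v,x,y$ denote points of $\R^n$. Let $\gamma$ be the $\N(0,D)$ density, $\|x\|^2=x\cdot D^{-1}x$ and $B_R=\{\|x\|\le R\}$. The letters $c,C$ denote positive constants.

Fix a Borel equilibrium and put $Y=X(V)+U$. We may take
\[
P(y)=\frac{\E[V\gamma(y-X(V))]}{f(y)},\qquad f(y)=\E\,\gamma(y-X(V)).
\]
Jensen's inequality gives $\exp(\|P(y)\|^2/4)\le C/f(y)$. If $\mathbb P(X(V)\in B_a)\ge b>0$, then $f(y)\ge cb\,e^{-(\|y\|+a)^2/2}$. Hence
\begin{equation}\label{eq:growth}
|P(y)|\le C(1+|y|),\qquad C=C(D,a,b).
\end{equation}
So $F=P*\gamma$ is well defined and smooth (compare \cite{MMT}). Set
\[
q(x)=x\cdot F(x)-\tfrac12|x|^2,\qquad W(v)=\max_x\big(x\cdot v-\tfrac12|x|^2-q(x)\big).
\]
The function $W$ is finite, convex and non-negative, and $X(v)\in\partial W(v)$. Thus $X$ is monotone and equals $\nabla W$ almost everywhere. The first-order condition is
\begin{equation}\label{eq:foc}
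v-X(v)=\nabla q(X(v)).
\end{equation}

\begin{lemma}\label{lem:mon}
Fix $v$ and $r>0$. Suppose that every Euclidean ball of radius $r/2$ centred at distance $r$ from $v$ contains a point $v'$ with $|X(v')-v'|\le r$. Then $|X(v)-v|\le8r$.
\end{lemma}

\begin{proof}
Take the ball in the direction of $X(v)-v$. By monotonicity,
\[
\tfrac r2|X(v)-v|\le(X(v)-v)\cdot(v'-v)\le(X(v')-v)\cdot(v'-v)\le\tfrac{5r}2\cdot\tfrac{3r}2 .\qedhere
\]
\end{proof}

\subsection{The linearised problem}

Let $\BB$ be the Banach space of continuous $g:\R^n\to\R$ with $\|g\|_\BB=\sup_xe^{-\|x\|}|g(x)|<\infty$. For $g\in\BB$, put $G(x)=\E\,g(x/2+Z)$ with $Z\sim\N(0,\frac34D)$, and
\[
\K g(x)=(Dx)\cdot\nabla^2G(x)\,D^{-1}x-x\cdot\nabla G(x)-(Dx)\cdot\nabla\Delta G(x).
\]
Here $\Delta$ is the Laplacian. Differentiating the Gaussian density gives, for every multi-index $\beta$,
\begin{equation}\label{eq:Kbd}
|\partial^\beta\K g(x)|\le C_\beta(1+|x|^2)\,e^{\|x\|/2}\,\|g\|_\BB .
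\end{equation}

\begin{lemma}\label{lem:inv}
The operator $1+\K$ has a bounded inverse on $\BB$.
\end{lemma}

\begin{proof}
By \eqref{eq:Kbd} and the Arzel\`a--Ascoli theorem, $\K$ is compact. By the Fredholm alternative, it suffices to show that $g=-\K g$ implies $g=0$.

For such $g$, the numbers $N_k=\max_{|\alpha|=k}\|\partial^\alpha g\|_\BB$ are finite by \eqref{eq:Kbd}. Let $|\alpha|=k\ge1$. Leibniz's rule writes $\partial^\alpha\K g$ as a combination of terms $x^\lambda\partial^\beta G$ with $|\lambda|\le2$ and $k\le|\beta|\le k+3$. The absolute values of the coefficients sum to at most $Ck^2$. Placing $k$ derivatives on $g$ and the others on the density gives $|\partial^\beta G|\le C2^{-k}N_ke^{\|x\|/2}$. Thus
\[
N_k\le Ck^22^{-k}N_k,
\]
with $C$ independent of $k$. So $N_k=0$ for large $k$, and $g$ is a polynomial.

For $|\alpha|=k$, up to terms of lower degree,
\[
(1+\K)x^\alpha=\Big(1+2^{-k}\Big[\Big(\sum_j\alpha_jd_j\Big)\Big(\sum_j\frac{\alpha_j}{d_j}\Big)-2k\Big]\Big)x^\alpha .
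\]
By the Cauchy--Schwarz inequality, the coefficient is at least $1+2^{-k}(k^2-2k)\ge\frac12$. So the top-degree part of $g$ vanishes, and $g=0$.
\end{proof}

\subsection{Propagation to infinity}

\begin{proposition}\label{prop:prop}
There are $\kappa,R_0>0$, depending only on $D$, with the following property. If $R\ge R_0$ and a Borel equilibrium satisfies
\begin{equation}\label{eq:HR}
|X(v)-v|\le e^{-\kappa R^2}\quad\text{for all }v\in B_R,
\end{equation}
then it satisfies \eqref{eq:HR} with $R+1$ in place of $R$.
\end{proposition}

\begin{proof}
Let $\sigma>0$ be a small constant, fixed in Step 3 in terms of $D$. Choose $0<\eta\le\min(\sigma,1/20)$ with
\[
(\sqrt2-4\eta)^2+\sigma^2>2 .
\]
Put $\rho=\sqrt2-2\eta>1.3$, $\kappa=\eta^2/10$ and $\varepsilon=e^{-\kappa R^2}$. We write $O^*(a)$ for a quantity bounded by $CR^Ca$. All constants, and all lower bounds required of $R$, depend only on $D$. By \eqref{eq:HR}, this applies to the constant in \eqref{eq:growth} too.

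\medskip\noindent\emph{Step 1: linearising the price.}
Let $\psi(v)=W(v)-|v|^2/2$. On $B_R$ we have $|\nabla\psi|\le\varepsilon$ almost everywhere, and $|\psi(0)|=|X(0)\cdot F(X(0))|\le C\varepsilon$. Put
\[
g(v)=\psi(v)\min\big(1,(R-\|v\|)_+\big).
\]
Then $g$ is Lipschitz, $|g|+|\nabla g|\le CR\varepsilon$, and $X(v)=v+\nabla g(v)$ almost everywhere in $B_{R-1}$.

Let $y\in B_{(\sqrt2-\eta)R}$. For almost every $v\in B_{R-1}$,
\[
\gamma(y-X(v))=\gamma(y-v)\big[1+(y-v)\cdot D^{-1}\nabla g(v)+O^*(\varepsilon^2)\big].
\]
Insert this in the numerator and the denominator of $P(y)$. Values outside $B_{R-1}$ contribute $O^*(e^{-(R-1)^2/2})$ to both the exact and the linearised integrals. This is $O^*(\varepsilon^2)\,(\gamma*\gamma)(y)$, because $(\gamma*\gamma)(y)=ce^{-\|y\|^2/4}$ and $\frac12-\frac14(\sqrt2-\eta)^2>2\kappa$.

Given $V+U=y$, the vector $V$ has the law of $y/2+Z_1$, with $Z_1\sim\N(0,D/2)$. Taking the quotient therefore gives
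\begin{equation}\label{eq:P}
P(y)=y/2+\ell(y)+O^*(\varepsilon^2),
\end{equation}
where
\[
\ell(y)=\E\big[Z_1\,\big((y/2-Z_1)\cdot D^{-1}\nabla g(y/2+Z_1)\big)\big].
\]
On all of $\R^n$ we have $|\ell(y)|\le CR\varepsilon(1+|y|)$.

Let $G_1(y)=\E\,g(y/2+Z_1)$, so that $G=G_1*\gamma$. Gaussian integration by parts gives, in turn,
\begin{align*}
\ell(y)&=D\,\nabla^2G_1\,D^{-1}y-\nabla G_1-2D\,\nabla\Delta G_1,\\
(\ell*\gamma)(x)&=D\,\nabla^2G\,D^{-1}x-\nabla G-D\,\nabla\Delta G .
\end{align*}
Thus $x\cdot(\ell*\gamma)(x)=\K g(x)$.

Now convolve \eqref{eq:P} with $\gamma$ and with $\nabla\gamma$ at $x\in B_{\rho R}$. By \eqref{eq:growth}, the region $\|y-x\|>\eta R$ contributes $O^*(e^{-\eta^2R^2/2})=O^*(\varepsilon^2)$. Hence
\begin{equation}\label{eq:q}
q=\K g+O^*(\varepsilon^2),\qquad\nabla q=\nabla\K g+O^*(\varepsilon^2)\qquad\text{on }B_{\rho R}.
\end{equation}
By the bound on $\ell$, both $q$ and $\nabla q$ are $O^*(\varepsilon)$ on $B_{\rho R}$.

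\medskip\noindent\emph{Step 2: improving the bound.}
For $v\in B_R$,
\[
\psi(v)=-q(X(v))-\tfrac12|X(v)-v|^2=-q(v)+O^*(\varepsilon^2).
\]
By \eqref{eq:q}, $(1+\K)g=O^*(\varepsilon^2)$ on $B_{R-1}$. Everywhere, $|(1+\K)g(x)|\le CR\varepsilon(1+|x|^2)$. Lemma~\ref{lem:inv} now gives $\|g\|_\BB=O^*(\varepsilon e^{-R})$. Use \eqref{eq:Kbd}, \eqref{eq:q} and $\rho/2<3/4$ to obtain, for large $R$,
\[
|\nabla q|\le\varepsilon e^{-R/4}\le e^{-\kappa(R+1)^2}\qquad\text{on }B_{\rho R}.
\]
By \eqref{eq:foc},
\begin{equation}\label{eq:good}
|X(v)-v|\le e^{-\kappa(R+1)^2}\quad\text{whenever }X(v)\in B_{\rho R}.
\end{equation}

\medskip\noindent\emph{Step 3: large orders are rare.}
Let $\mathcal D=\{v\in B_{R+2}:\|X(v)\|>\rho R\}$. We use a conditional replica, as in \cite{MT}. Given $(V,U)$, draw $V'$ from the conditional law of $V$ given $Y$. Write $X=X(V)$, $X'=X(V')$ and $U'=Y-X'$. Then $(V',U')$ has the law of $(V,U)$, and $\E[V'\,|\,V]=F(X)$. Therefore
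\[
\Xi=X\cdot(V'-V)+W(V)\quad\text{satisfies}\quad\E[\Xi\,|\,V]=0 .
\]
Since $X'\in\partial W(V')$ and $X-X'=U'-U$,
\begin{equation}\label{eq:Xi}
\Xi\ge W(V')-|U-U'|\,|V-V'| .
\end{equation}
Let $\mathcal E$ be the union of the four events
\begin{gather*}
\{\|V\|>R,\ \|U\|>\eta R\},\qquad\{\|V'\|>R,\ \|U'\|>\eta R\},\qquad\{\|V'\|>2R\},\\
\{\|V'+U'\|\ge(\sqrt2-4\eta)R,\ \|V'-U'\|>\sigma R\}.
\end{gather*}
The vectors $V'+U'$ and $V'-U'$ are independent and $\N(0,2D)$. Gaussian tail bounds and the choice of $\eta$ give $\mathbb P(\mathcal E)\le e^{-(1/2+c)R^2}$ for large $R$.

We claim that $\Xi\ge1$ on $\{V\in\mathcal D\}\setminus\mathcal E$. On this event $\|V\|>R$, by \eqref{eq:HR}, and so $\|U\|\le\eta R$. In the two cases below, $c_1$ and $C_1$ do not depend on $\sigma$ or $\eta$, and we use $|q|\le1$ on $B_{\rho R}$.

Suppose first that $\|V'\|>R$. Testing the order $RV'/\|V'\|$ shows that $W(V')\ge c_1R^2-1$. Also $\|U'\|\le\eta R$ and $\|V'\|\le2R$. By \eqref{eq:Xi},
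\[
\Xi\ge(c_1-C_1\sigma)R^2-1 .
\]

Suppose next that $\|V'\|\le R$. Then $|V'+U'-X-U|\le\varepsilon$, so $\|V'+U'\|\ge(\sqrt2-4\eta)R$. Since we are outside $\mathcal E$, $\|V'-U'\|\le\sigma R$, and hence $\|V'-X/2\|\le2\sigma R$. Testing the order $V$ gives $W(V)\ge|V|^2/2-1$. For large $R$ we also have $\|X-V\|\ge\|X\|/5$. Therefore
\[
\Xi\ge\tfrac12|X-V|^2+X\cdot(V'-X/2)-1\ge(c_1-C_1\sigma)\|X\|^2-1 .
\]
Fix $\sigma=c_1/(2C_1)$. The claim follows for large $R$.

Using the claim, then $\E[\Xi\,|\,V]=0$, and then \eqref{eq:Xi} with $W\ge0$, we get
\[
\mathbb P(\{V\in\mathcal D\}\setminus\mathcal E)\le\E[\Xi^+1_{V\in\mathcal D}]=\E[\Xi^-1_{V\in\mathcal D}]\le\E\big[|U-U'|\,|V-V'|\,1_{\mathcal E}\big].
\]
The product $|U-U'||V-V'|$ has moments of all orders, bounded in terms of $D$. H\"older's inequality with a large exponent gives $\mathbb P(V\in\mathcal D)\le e^{-(1/2+c')R^2}$ for some $c'>0$ and large $R$. Since $\gamma\ge ce^{-(R+2)^2/2}$ on $\mathcal D$, the volume of $\mathcal D$ is at most $Ce^{2R-c'R^2}$.

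\medskip\noindent\emph{Step 4: large orders do not occur.}
Fix $r>0$ such that $|z|\le2r$ implies $\|z\|\le1$. For large $R$, the set $\mathcal D$ contains no Euclidean ball of radius $r/2$. By \eqref{eq:good}, Lemma~\ref{lem:mon} then applies at every $v\in B_{R+1}$, and gives $|X(v)-v|\le8r$. In particular $X(v)\in B_{\rho R}$. A second use of \eqref{eq:good} completes the proof.
\end{proof}

\subsection{The gap}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
If \eqref{eq:HR} holds at $R_0$, it holds at $R_0+j$ for all integers $j\ge0$. Then $X(v)=v$ everywhere, and the equilibrium is the linear one.

Suppose $X_k(V)\to V$ in probability along a sequence of equilibria, and put $r=e^{-\kappa R_0^2}/8$. In any bounded region, the volume of $\{v:|X_k(v)-v|>r\}$ tends to zero. By Lemma~\ref{lem:mon}, $X_k$ satisfies \eqref{eq:HR} at $R_0$ for large $k$. This proves the second assertion.

For the first assertion, let $H=P(Y)-(V+U)/2$. Since $\E[P(Y)\cdot V]=\E|P(Y)|^2$,
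\[
\E|H|^2=\tfrac12\tr D-\E[U\cdot P(Y)]=L_*-L .
\]
This is the multi-asset form of the loss bound in \cite{MT}. Put $a=\E[H\,|\,V]$ and $J=\E[HU^\top|\,V]\,D^{-1}$. Then $\E(|a|^2+|J|^2)\le C(L_*-L)$.

The Jacobian of $F$ at $x$ is $\E[P(x+U)U^\top]D^{-1}$. So $F(X(V))=V/2+a$, and the Jacobian at $X(V)$ is $I/2+J$. The first-order condition becomes
\[
(I+2J^\top)X(V)=V-2a .
\]
Along any sequence of equilibria with $L_k\to L_*$, we therefore have $X_k(V)\to V$ in probability. By the second assertion, such a sequence is eventually linear. Since $L\le L_*$ always, the required $\delta$ exists.
\end{proof}

\end{document}
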